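# The Number of Inputs an Abstraction Needs: A Sharp Bound for Hierarchical Control of Generic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approximate simulation-based hierarchical control (ASHC), a plant is steered through a lower-order abstraction. The $m$-relation ensures that the abstraction can reproduce every output of the plant. Niu, Girard and Scarciotti recently secured this relation for nonlinear plants by giving the abstraction as many inputs as states. We determine how many of these inputs can be removed. For a generic smooth input-affine plant with $n$ states, $\mu$ inputs and $q$ outputs, an input-affine abstraction related to it by a smooth map of rank $k<n$ needs at least $\nu=\lceil(\mu k+q)/(\mu+1)\rceil$ inputs. For a linear plant, $\mu+q$ inputs always suffice. Every smooth input-affine plant admits a local $m$-relation with $\nu$ inputs. If $q\ge\mu$, and under stabilisability, relative-degree and nondegeneracy assumptions, $\nu$ inputs also suffice for a global $m$-relation together with a simulation function near an equilibrium. For generic plants satisfying these assumptions, allowing non-affine abstractions changes the optimum to $\min\{\nu,n-k+\mu\}$.

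## I. Introduction

Hierarchical control moves the design of a controller from a complex *concrete system* to a simpler *abstraction*. In the linear framework of Girard and Pappas [1], two requirements link these systems. A simulation function bounds the output error when abstract controls are refined, and a projection sends concrete trajectories to abstract ones. Niu, Girard and Scarciotti [2] extended both requirements to nonlinear systems, calling the second the $m$-relation. Their sufficient condition for its differential part is that the input matrix of the abstraction has full row rank [2, Theorem 5].

Such an abstraction can follow any smooth curve in its state space, so it retains no differential equation of the plant. Its controller must also choose one signal per state. Linear theory avoids this cost: Krylov projections give abstractions of every order with a fixed number of inputs. It is therefore natural to ask whether a better nonlinear design could do the same.

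The closest earlier work concerns quotients of control systems. Pappas, Lafferriere and Sastry [3] introduced the underlying relation. Pappas and Simić [4] constructed the smallest affine abstraction for a *given* quotient map, and Tabuada and Pappas [5] described quotients of non-affine systems. See also [6] and, for quotients by symmetries, [7]. The recent nonlinear reduction method of [8] uses as many abstract inputs as states and does not impose an $m$-relation. To our knowledge, the least number of inputs over *all* quotient maps of a given rank has not been determined.

In this paper we determine that number for generic plants. With $n$ states, $\mu$ inputs and $q$ outputs, and a smooth map $m$ of rank $k<n$, the optimum among local input-affine abstractions is
$$
\nu=k-\Big\lfloor\frac{k-q}{\mu+1}\Big\rfloor .
$$
Thus each differential equation that the abstraction retains costs $\mu+1$ states.

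Theorem 1 gives the lower bound, and Theorem 2 attains it locally for all $\mu$ and $q$. Under Assumptions 1 and 2, which include $q\ge\mu$, Theorem 3 attains it with both ASHC requirements. Under these assumptions we also obtain the optimum for non-affine abstractions, and for square plants whose only nonlinearity is a generic drift. For example, a linear single-input single-output plant with 100 states has an abstraction of order 50 with two inputs. After an arbitrarily small generic perturbation, 26 inputs are necessary. The design in [2] uses at least 50.

The lower bound compares dimensions of jet spaces. This idea goes back to Hilbert [9], and related genericity arguments are familiar in feedback classification [10] and flatness [11]. The global construction uses first integrals of an input field, as in the Byrnes–Isidori normal form [12]. The local construction restricts the canonical one-form to a subbundle of the cotangent bundle, a device from the theory of singular curves [13].

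Section II fixes the setting and Section III formulates the problem. Sections IV and V give the lower bound and the constructions. Section VI contains examples, and Section VII concludes.

**Notation.** Smooth means $C^\infty$. The Jacobian of $F$ is $DF$, and $L_XF=DF\,X$. The jet $j^r_xF$ is the list of partial derivatives of $F$ of order at most $r$ at $x$. We write $\|x\|_M^2=x^\top Mx$. Pull-back, push-forward and interior product are denoted by $\sigma^*$, $\sigma_*$ and $i_X$.

## II. Preliminaries

### A. Concrete and Abstract Systems

The concrete system is
$$
\Sigma:\quad \dot x=f(x,u)=\bar f(x)+g(x)u,\qquad y=h(x)=(x_1,\dots,x_q),
$$
where $x\in\mathbb R^n$, $\mu,q\ge1$, and $\bar f,g$ are smooth. The input set $\mathbf U\subseteq\mathbb R^\mu$ contains the origin in its interior. Every smooth output map of full rank takes the above form in local coordinates. We write $z=(x_{q+1},\dots,x_n)$ and $j^r_x\Sigma=j^r_x[\bar f\ \ g]$.

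We study two classes of plants.

- The class $\mathcal G$ contains all such systems.
- The class $\mathcal C$ contains those with $q=\mu$ and $g\equiv[I_\mu\ \ 0]^\top$. Up to linear changes of state and input, these are the plants $\dot x=\bar f(x)+Bu$, $y=Cx$ with $CB$ invertible.

An abstraction is a system
$$
\Sigma':\quad\dot\xi=\phi(\xi,v),\qquad\psi=\kappa(\xi),\qquad \xi\in\mathbb R^{\hat n},\ v\in\mathbb R^{\hat m},
$$
with $\phi$ locally Lipschitz. It is *input-affine* if $\phi(\xi,v)=\bar\phi(\xi)+\delta(\xi)v$.

### B. The Class of a One-Form

The *class* of a one-form $\tau$ at a point is the codimension of
$$
\{X:\ \tau(X)=0,\ i_Xd\tau=0\}.
$$
It is lower semicontinuous and does not increase under pull-back. We use the following form of Darboux's theorem [14, Ch. VI]. Near a point where the class is constantly equal to $e$, one has $\tau=\sigma^*\omega$, where $\sigma$ is a submersion into $\mathbb R^e$ and $\omega$ has class $e$ everywhere.

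## III. Minimal Input Problem: Formulation

We first recall the two requirements of [2].

**Definition 1.** A $C^1$ function $W:\mathbf V\times\mathbb R^n\to\mathbb R_{\ge0}$ is a *simulation function* on $\mathbf V\subseteq\mathbb R^{\hat n}$, with *interface* $u_w(\xi,x,v)\in\mathbf U$, if there are $\alpha_h,\eta\in\mathcal K_\infty$ and $\gamma\in\mathcal K$ such that
$$
W\ge\alpha_h(\|\kappa(\xi)-h(x)\|),\qquad
\frac{\partial W}{\partial\xi}\phi(\xi,v)+\frac{\partial W}{\partial x}f(x,u_w)\le-\eta(W)+\gamma(\|v\|)
$$
for all $\xi\in\mathbf V$, $x$ and $v$.

The second inequality is printed as strict in [2]. We use the non-strict form, which is the one proved in [2, Theorem 4].

**Definition 2.** Let $\mathbf X\subseteq\mathbb R^n$ be open and nonempty, and let $m:\mathbf X\to\mathbb R^{\hat n}$ be smooth. System $\Sigma$ is *$m$-related* to $\Sigma'$ on $\mathbf X$ if $h=\kappa\circ m$ and, for every $(x,u)\in\mathbf X\times\mathbf U$, some $v$ satisfies
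$$
Dm(x)f(x,u)=\phi(m(x),v).\tag{1}
$$
The *order* of the relation is $k=\max_{x\in\mathbf X}\operatorname{rank}Dm(x)$.

Necessarily $k\ge q$. Using the rank prevents the order from being inflated by dummy states. If $m$ has a differentiable right inverse on an open set, as in the design procedure of [2], then $k=\hat n$.

We say that $\Sigma'$ *solves the ASHC problem* if there is a nonempty open set $\mathbf Y\subseteq\mathbb R^q$ such that $\Sigma$ is $m$-related to $\Sigma'$ on $h^{-1}(\mathbf Y)$ and a simulation function exists on some $\mathbf V$ with $\kappa(\mathbf V)\supseteq\mathbf Y$.

**Problem 1.** Given $\Sigma$ and $q\le k<n$, find the least $\hat m$ for which there is (a) an $m$-relation of order $k$, or (b) a solution of the ASHC problem of order $k$.

From now on $q\le k<n$, and we put
$$
s=\begin{cases}\mu+1&\text{for the class }\mathcal G,\\ 2&\text{for the class }\mathcal C,\end{cases}
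\qquad c=\Big\lfloor\frac{k-q}{s}\Big\rfloor,\qquad \nu=k-c,\qquad \nu^*=\min\{\nu,\,n-k+\mu\}.
$$

The standard Krylov argument provides the linear benchmark.

**Proposition 1.** If $f(x,u)=Ax+Bu$, then for every $k$ there is a linear $m$-relation of order $k$ to a linear abstraction with $k$ states and $\mu+q$ inputs.

*Proof.* For a space $L$ of row vectors, let $e(L)=\dim(L+LA)-\dim L$. Start from the row space of $Dh$, for which $e\le q$. If $e(L)>0$, adjoining a row of $LA$ outside $L$ does not increase $e$. If $e(L)=0$, adjoining any new row gives $e\le1$.

We thus obtain a $k\times n$ matrix $\Pi$ of rank $k$ whose first rows are $Dh$, and which satisfies $\Pi A=F\Pi+EN$ for some $F,E,N$ with $E\in\mathbb R^{k\times q}$. Take $m(x)=\Pi x$ and $\dot\xi=F\xi+Ev_1+\Pi Bv_2$. Then (1) holds with $v=(Nx,u)$. ∎

## IV. Minimal Input Problem: Lower Bound

### A. Eliminating the Abstraction

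A *quotient map* is a smooth submersion $\sigma:O\to\mathbb R^k$, on a nonempty open set $O\subseteq\mathbb R^n$, whose first $q$ components are $h$. We attach two integers to it:
$$
\begin{aligned}
d_{\rm aff}(\sigma)&=\max_{\xi\in\sigma(O)}\ \dim\operatorname{aff}\{D\sigma(x)f(x,u):\ \sigma(x)=\xi,\ u\in\mathbb R^\mu\},\\
d_{\rm rk}(\sigma)&=\max_{O\times\mathbb R^\mu}\ \operatorname{rank}D_{(x,u)}\big(\sigma(x),\,D\sigma(x)f(x,u)\big)-k .
\end{aligned}
$$
Here $\operatorname{aff}$ is the affine hull. Neither integer increases when $O$ shrinks. Both are invariant under invertible affine feedback and under changes of coordinates that preserve $h$.

**Lemma 1.** If $\Sigma$ is $m$-related to $\Sigma'$ with order $k$, then some quotient map satisfies $d_{\rm rk}(\sigma)\le\hat m$. If $\Sigma'$ is input-affine, it also satisfies $d_{\rm aff}(\sigma)\le\hat m$.

*Proof.* Near a point where $Dm$ has rank $k$, the constant rank theorem gives $m=\iota\circ\sigma$, with $\sigma$ a submersion into $\mathbb R^k$ and $\iota$ an embedding. The submersion $h=\kappa\circ\iota\circ\sigma$ is constant on the fibres of $\sigma$, so it is a smooth function of $\sigma$ of full rank. After a local change of coordinates in $\mathbb R^k$, the map $\sigma$ is a quotient map.

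Fix $\xi$. By (1), the injective linear map $D\iota(\xi)$ sends
$$
S_\xi=\{D\sigma(x)f(x,u):\ \sigma(x)=\xi,\ u\in\operatorname{int}\mathbf U\}
$$
into $\phi(\iota(\xi),\mathbb R^{\hat m})$. The latter set has Hausdorff dimension at most $\hat m$. Hence the map $D\sigma\,f$, restricted to $\sigma^{-1}(\xi)\times\operatorname{int}\mathbf U$, has rank at most $\hat m$. The Jacobian in the definition of $d_{\rm rk}$ therefore has rank at most $k+\hat m$ for $u\in\operatorname{int}\mathbf U$. Its minors are polynomials in $u$, so the same holds for all $u$.

If $\Sigma'$ is input-affine, $S_\xi$ lies in an affine space of dimension at most $\hat m$. Its affine hull does not change when $u$ ranges over $\mathbb R^\mu$. ∎

### B. Counting Jets

A *formula with $a$ free functions* is a fixed $k\times(\mu+1)$ matrix of polynomials in the following unspecified smooth functions:

- $a$ functions $\beta_1,\dots,\beta_a$ of $x$;
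- finitely many auxiliary functions, each evaluated at a fixed list of fewer than $n$ of the quantities $\sigma_1,\dots,\sigma_k,\beta_1,\dots,\beta_a$.

**Lemma 2.** Fix a formula with $a<\mu k+q$ free functions. There are an integer $r$ and a nonzero polynomial $P$ with the following property. If $\sigma$ is a quotient map and $D\sigma\,[\bar f\ \ g]$ is given by the formula near $x$, then $P(j^r_x\Sigma)=0$.

*Proof.* Choose a set $J$ of $n-k$ indices such that $\chi=(\sigma,x_J)$ has invertible Jacobian at $x$. There are finitely many such sets, so it suffices to treat one and multiply the resulting polynomials. We have
$$
[\bar f\ \ g]=(D\chi)^{-1}\begin{bmatrix}D\sigma\,[\bar f\ \ g]\\ [\bar f\ \ g]_J\end{bmatrix}.
$$
The unspecified functions of $n$ variables on the right are the $\beta_i$, the last $k-q$ components of $\sigma$, and the entries of the lower block. Their number is
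$$
N=a+(k-q)+(\mu+1)(n-k)<(\mu+1)n .
$$

By the chain rule, the entries of $j^r_x\Sigma$ are fixed rational functions of the derivatives, up to order $r+1$, of these $N$ functions and of the auxiliary functions. Each function is evaluated at a single point, and the denominators are powers of $\det D\chi(x)$. The number of arguments of these rational functions is at most
$$
N\binom{n+r+1}{n}+O(r^{n-1})=N\frac{r^n}{n!}+O(r^{n-1}).
$$
The jet $j^r_x\Sigma$ has $(\mu+1)n\binom{n+r}{n}$ entries, which is larger for large $r$. Rational functions that outnumber their arguments are algebraically dependent, and any such dependence provides $P$. ∎

**Proposition 2.** Fix $n,\mu,q$ and one of the classes $\mathcal G$, $\mathcal C$. There are an integer $r$ and a polynomial $P$, not identically zero on the $r$-jets of that class, with the following property. Suppose that, for some $k$, a quotient map $\sigma:O\to\mathbb R^k$ of a system in the class satisfies
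$$
d_{\rm aff}(\sigma)<\nu,\qquad\text{or}\qquad q\ge\mu\ \text{ and }\ d_{\rm rk}(\sigma)<\nu^*.\tag{2}
$$
Then $P(j^r_x\Sigma)=0$ for all $x\in O$.

*Proof for $\mathcal G$.* We show that one of finitely many formulas with $a<\mu k+q$ holds on a nonempty open subset of $O$. Let $P$ be the product of their polynomials. The argument applies to every open subset of $O$, so $P(j^r_x\Sigma)$ vanishes on a dense subset of $O$, and hence on $O$. For an integer $d$, note that
$$
d<\nu\iff(\mu+1)d<\mu k+q.\tag{3}
$$

*Case 1: $d=d_{\rm aff}(\sigma)<\nu$.* Take $\xi_0$ attaining the maximum, and $d+1$ pairs $(x^j,u^j)$ over $\xi_0$ whose velocities $D\sigma f$ are affinely independent. Continue each $x^j$ by a local section of $\sigma$. For $\xi$ near $\xi_0$ the velocities remain independent. By maximality, they span the whole affine hull over $\xi$. Thus, on an open set,
$$
D\sigma\,[\bar f\ \ g]=[\Delta_0(\sigma)\ \ 0]+\Delta(\sigma)\beta(x),
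$$
where $\Delta_0,\Delta$ are smooth and $\Delta$ has $d$ independent columns. The $d\times(\mu+1)$ matrix $\beta$ is then smooth too. Since $k<n$, this is a formula with $a=(\mu+1)d$, and (3) applies.

In the remaining cases $q\ge\mu$ and $d=d_{\rm rk}(\sigma)<\nu^*$. Shrink $O$ so that $G=D\sigma\,g$ has constant rank $\rho$.

*Case 2: $\rho<\mu$.* Locally, and up to a permutation of columns, $G=G_1[I_\rho\ \ G_2]$. Regard the entries of $G_1$, $G_2$ and $D\sigma\bar f$ as free functions. Then
$$
a=k+k\rho+\rho(\mu-\rho)=(\mu+1)k-(k-\rho)(\mu-\rho)<\mu k+q,
$$
because $(k-\rho)(\mu-\rho)\ge k-\mu+1>k-q$.

*Case 3: $\rho=\mu$.* Locally, and up to a permutation of rows, the first $\mu$ entries of $D\sigma f$ are $w=b(x)+B(x)u$ with $B(x)$ invertible. Hence
$$
D\sigma(x)f(x,u)=\Big(w,\ \Psi_0(x)+\sum_{j=1}^\mu\big(\Psi_j(x)-\Psi_0(x)\big)w_j\Big)
$$
for smooth maps $\Psi_0,\dots,\Psi_\mu$. Compute the rank defining $d_{\rm rk}$ in the coordinates $(x,w)$, at $w=0$ and at the unit vectors. This shows that each map $(\sigma,\Psi_j)$ has rank at most $k+d-\mu$.

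On a smaller open set these ranks are constant, so $\Psi_j=\Phi_j(\sigma,\beta^j)$ for smooth $\Phi_j$ and smooth $\mathbb R^{d-\mu}$-valued $\beta^j$. Each $\Phi_j$ has $k+d-\mu<n$ arguments. The free functions are the entries of $b$, $B$ and the $\beta^j$, so
$$
a=\mu+\mu^2+(\mu+1)(d-\mu)=(\mu+1)d .
$$
Again (3) applies.

*Proof for $\mathcal C$.* First let $\mu=q=1$, so that $g$ is the first unit vector $e_1$. Let $P'$ be the polynomial just obtained for $\mathcal G$. Choose a system $(f^\circ,g^\circ)$ with $P'(j_0^r[f^\circ\ g^\circ])\ne0$ whose first input component satisfies $g_1^\circ(0)\neq0$.

Let $\Theta(x)$ be the point reached from $(0,x_2,\dots,x_n)$ by following $g^\circ/g_1^\circ$ for time $x_1$. This local diffeomorphism fixes $0$, preserves $x_1$, and satisfies $\Theta_*e_1=g^\circ/g_1^\circ$. Define
$$
P(j_0^r\bar f)=P'\big(j_0^r[\Theta_*\bar f\ \ g^\circ]\big).
$$
The map $j_0^r\bar f\mapsto j_0^r\Theta_*\bar f$ is a linear bijection, so $P$ is a nonzero polynomial. If (2) holds near $0$ for $(\bar f,e_1)$, then by invariance it holds for $(\Theta_*\bar f,g^\circ)$. Hence $P(j_0^r\bar f)=0$. Other points are handled by translation.

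For $\mu=q>1$, use feedback to make $\dot x_i=u_i$ for $2\le i\le\mu$. Restrict the system to a slice on which $x_2,\dots,x_\mu$ are constant and $u_2=\dots=u_\mu=0$. This gives a single-input single-output system of class $\mathcal C$ with $n-\mu+1$ states. Its jet is a surjective linear function of $j^r_x\bar f$. Deleting the components $2,\dots,\mu$ of $\sigma$ gives a quotient map $\sigma'$ of this system, of rank $k-\mu+1$.

The velocity components $2,\dots,\mu$ take all values on each affine hull in the definition of $d_{\rm aff}(\sigma)$. Moreover, $x_2,\dots,x_\mu,u_2,\dots,u_\mu$ are among the components of the map defining $d_{\rm rk}(\sigma)$. Therefore
$$
d_{\rm aff}(\sigma')\le d_{\rm aff}(\sigma)-(\mu-1),\qquad d_{\rm rk}(\sigma')\le d_{\rm rk}(\sigma)-(\mu-1).
$$
Both $\nu$ and $\nu^*$ drop by exactly $\mu-1$ on passing to the slice. Thus (2) is inherited, and the single-input polynomial provides $P$. ∎

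### C. The Bound

**Definition 3.** A system is *generic* in its class if $P(j^r_x\Sigma)\ne0$ on a dense set of points $x$, with $P$ as in Proposition 2.

At each rational point, this inequality is an open and dense condition on $\Sigma$ in the $C^\infty$ topology. Generic systems therefore form a residual set. An analytic system is generic as soon as the inequality holds at one point.

**Theorem 1.** Let $\Sigma$ be generic in $\mathcal G$ or in $\mathcal C$. Suppose it is $m$-related to $\Sigma'$ on some open set, with $m$ smooth and of order $k<n$.

(i) If $\Sigma'$ is input-affine, then $\hat m\ge\nu$.

(ii) If $q\ge\mu$, then $\hat m\ge\nu^*$, whether or not $\Sigma'$ is input-affine.

*Proof.* Otherwise Lemma 1 gives a quotient map satisfying (2). By Proposition 2, $P(j_x^r\Sigma)$ vanishes on a nonempty open set, contradicting genericity. ∎

**Remark 1.** Consider a generic plant in $\mathcal G$ and input-affine abstractions. If $k\le\mu+q$, then $\nu=k$, so none of the $k$ inputs used in [2, Theorem 5] can be removed. The linear budget $\hat m=\mu+q$ of Proposition 1 permits only orders $k\le\mu+q+1$, however large $n$ is.

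## V. Minimal Input Problem: Constructive Solution

### A. Local m-Relation

A retained differential equation corresponds to a one-form that is constant on the admissible velocities and can be written in the abstract variables. The next lemma shows that such a form needs only $\mu+1$ variables.

**Lemma 3.** Let $X_0,\dots,X_\mu$ be pointwise independent smooth vector fields on an open set $O\subseteq\mathbb R^n$, and let
$$
Z=\{(x,\theta)\in T^*O:\ \theta(X_0)=1,\ \theta(X_1)=\dots=\theta(X_\mu)=0\}.
$$
Every nonempty open subset of $Z$ contains the graph of a locally defined one-form that is the pull-back of a smooth one-form in at most $\mu+1$ variables.

*Proof.* Let $\pi(x,\theta)=x$ and $\tau=\sum_i\theta_i\,dx_i$. For $d=n-\mu-1,\dots,0$, we construct a submanifold $Z_d$ of the given open subset such that
$$
\dim Z_d=n+d,\qquad \pi|_{Z_d}\text{ is a submersion},\qquad \operatorname{class}(\tau|_{Z_d})\le\mu+1+2d .
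$$
For $d=n-\mu-1$ the open subset itself works, because its dimension is $\mu+1+2d$.

Suppose $Z_d$ is given and $d\ge1$. Shrink it so that the class is a constant $e$ and $\tau|_{Z_d}=\sigma^*\omega$ as in Section II-B. The form $\omega$ does not vanish, because $\theta\neq0$ and $\pi$ is a submersion. Also $\ker\omega\cap\ker d\omega=0$, so $\ker d\omega$ has dimension at most one. By parity, $d\omega$ is nondegenerate if $e$ is even, and has a one-dimensional kernel if $e$ is odd. Define a nowhere zero vector field $Y$ by
$$
i_Yd\omega=\omega\quad(e\text{ even}),\qquad\qquad i_Yd\omega=0,\ \ \omega(Y)=1\quad(e\text{ odd}).
$$

At a point $(x,\theta)\in Z_d$, take a nonzero tangent vector $T$ with $\pi_*T=0$. It is identified with a nonzero covector $\vartheta$ at $x$, for which $\vartheta(X_0)=0$ and $i_Td\tau=\pi^*\vartheta$.

We claim that $\sigma_*T\notin\mathbb RY$. Otherwise $\pi^*\vartheta=t\tau=t\pi^*\theta$ on the tangent space of $Z_d$, for some real $t$. Since $\pi$ is a submersion, $\vartheta=t\theta$. Evaluating at $X_0$ gives $t=0$, so $\vartheta=0$, a contradiction.

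The flow-box theorem now gives a local function $F$ with $dF(Y)\equiv0$ and $dF(\sigma_*T)\ne0$. Let $Z_{d-1}$ be a small piece of the level set of $F\circ\sigma$ through $(x,\theta)$. The vector $T$ is transverse to it and $\pi_*T=0$, so $\pi$ remains a submersion on $Z_{d-1}$.

There is a vector field $N$ with $i_Nd\omega=dF$ and $\omega(N)=0$. For even $e$, the first equation determines $N$, and
$$
\omega(N)=d\omega(Y,N)=-dF(Y)=0 .
$$
For odd $e$, the first equation is solvable because $dF(Y)=0$, and adding a multiple of $Y$ gives the second.

In both cases $N\ne0$ and $dF(N)=d\omega(N,N)=0$. Thus $N$ is tangent to the level set of $F$, and it annihilates the restrictions of both $\omega$ and $d\omega$ to that set. The level set has dimension $e-1$, so the restriction of $\omega$ has class at most $e-2$. The same holds for its pull-back $\tau|_{Z_{d-1}}$. This completes the induction.

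Finally, $Z_0$ is locally the graph of a one-form of class at most $\mu+1$. Restrict to an open set where this class is constant and apply Darboux's theorem. ∎

**Theorem 2.** Let $\Sigma\in\mathcal G$ be arbitrary and $q\le k<n$. Every nonempty open subset of $\mathbb R^n$ contains an open set on which $\Sigma$ is $m$-related, with order $k$, to a smooth input-affine abstraction with $k$ states and $\nu$ inputs.

*Proof.* If $c=0$, take $m=(x_1,\dots,x_k)$ and $\dot\xi=v$. Suppose $c\ge1$, so that $c+\mu\le c(\mu+1)<n$.

Pass to a small open set where $g$ and $[\bar f\ \ g]$ have constant ranks. There we can choose independent fields $X_0,\dots,X_\mu$ and a constant $\epsilon\in\{0,1\}$ such that
$$
f(x,u)\in\epsilon X_0+\operatorname{span}\{X_1,\dots,X_\mu\}\qquad\text{for all }x,u.
$$
Each fibre of $Z$ spans a space of dimension $n-\mu\ge c$. Apply Lemma 3 successively $c$ times, each time to the open set of covectors independent of the forms already chosen. On a common open set we obtain pointwise independent forms $\theta^i=(\sigma^i)^*\omega^i$, $1\le i\le c$. They satisfy $\theta^i(f(x,u))=\epsilon$, and each $\sigma^i$ has at most $\mu+1$ components.

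The map $(h,\sigma^1,\dots,\sigma^c)$ has at most $k$ components. Near a point where its rank is locally constant, select a maximal independent set of components containing $h$. Add coordinate functions to obtain a submersion $m$ into $\mathbb R^k$. Each $\sigma^i$ is a smooth function of $m$, so $\theta^i=m^*\tilde\omega^i$ for independent smooth forms $\tilde\omega^i$.

The $c$ equations $\tilde\omega^i(\dot\xi)=\epsilon$ define an affine subbundle of rank $k-c=\nu$, which contains every velocity $Dm\,f(x,u)$. Write it locally as $\bar\phi(\xi)+\delta(\xi)\mathbb R^\nu$. After shrinking the domain, extend $\bar\phi$ and $\delta$ smoothly to $\mathbb R^k$. Let $\kappa$ select the components $h$. ∎

### B. Bounded Output Discrepancy

We next show that a simulation function costs no further input. The following assumption combines controllability of the linearisation with the stabilisability condition of [2], for a quadratic Lyapunov function.

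**Assumption 1.** We have $\bar f(0)=0$, and $(A,B)=(D\bar f(0),g(0))$ is controllable. There are $M\succ0$, $\lambda>0$ and a feedback $u_s(x,x',u)\in\mathbf U$ such that
$$
2(x'-x)^\top M\big(f(x',u)-f(x,u_s(x,x',u))\big)\le-\lambda\|x'-x\|_M^2
$$
for all $x,x'\in\mathbb R^n$ and $u\in\mathbf U$.

**Lemma 4.** Let Assumption 1 hold. Suppose $\Sigma$ is $m$-related on $\mathbb R^n$ to a smooth abstraction $(\phi^\circ,\kappa)$ with $k$ states. Suppose also that $\operatorname{rank}Dm(0)=k$ and that (1) holds with a smooth function $v=v^\circ(x,u)$.

Then there is a smooth map $v_0$ such that $\phi(\xi,v)=\phi^\circ(\xi,v_0(\xi)+v)$ solves the ASHC problem with order $k$. The set $\mathbf V$ is a compact neighbourhood of $m(0)$ and is forward invariant for $v=0$. The simulation function is $W=\|p(\xi)-x\|_M^2$, where $p$ is smooth and $m\circ p=\mathrm{id}$.

*Proof.* Consider the vectors $(tI-A)^{-1}Bu$, where $u\in\mathbb R^\mu$ and $t<-2$ is not an eigenvalue of $A$. A row annihilating all of them annihilates every $A^jB$. By controllability, they therefore span $\mathbb R^n$. Choose $k$ of them, $w_j=(t_jI-A)^{-1}Bu_j$, whose images under $Dm(0)$ form a basis, and let $S$ be their span.

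Any matrix $K$ with $Kw_j=u_j$ satisfies $(A+BK)w_j=t_jw_j$. The pair induced on $\mathbb R^n/S$ is controllable. We can therefore modify $K$, without changing it on $S$, so that the other $n-k$ eigenvalues of $A+BK$ equal $-1$.

Now $S$ is the spectral subspace of the eigenvalues with real part below $-3/2$. By the strong stable manifold theorem [15], the smooth field $f(x,Kx)$ has a smooth locally invariant manifold tangent to $S$ at $0$. The restriction of $m$ to this manifold is a local diffeomorphism. Let $p$ be its inverse and let $l=Kp$.

Choose $v_0$ smooth and equal to $v^\circ(p(\xi),l(\xi))$ near $m(0)$. Invariance of the manifold, the identity $m\circ p=\mathrm{id}$ and (1) give the invariance equations of [2]:
$$
Dp(\xi)\phi(\xi,0)=f(p(\xi),l(\xi)),\qquad \kappa=h\circ p.\tag{4}
$$
The linearisation of $\phi(\cdot,0)$ at the equilibrium $m(0)$ has eigenvalues $t_j<0$. Hence there is a small forward-invariant ellipsoid $\mathbf V$ on which (4) holds and $l\in\mathbf U$. Since $\kappa\circ m=h$, the map $\kappa$ is a submersion at $m(0)$. Thus $\mathbf Y=\operatorname{int}\kappa(\mathbf V)$ contains $0$.

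The rest follows the estimate in [2, Theorem 4]. Take $u_w=u_s(x,p(\xi),l(\xi))$, and put
$$
\varpi(t)=\max_{\xi\in\mathbf V,\ \|v\|\le t}\big\|Dp(\xi)\big(\phi(\xi,v)-\phi(\xi,0)\big)\big\|_M .
$$
This function is continuous and nondecreasing, and it vanishes at zero. By (4), Assumption 1 and Young's inequality,
$$
W\ge\lambda_{\min}(M)\|\kappa(\xi)-h(x)\|^2,\qquad \dot W\le-\frac\lambda2W+\frac2\lambda\varpi(\|v\|)^2 .
$$
Definition 1 thus holds with $\gamma(t)=2\varpi(t)^2/\lambda+t^2$. The $m$-relation persists with $v=v^\circ(x,u)-v_0(m(x))$. ∎

### C. Achieving Both Requirements

Let $\bar f_I$ and $g_I$ denote the first $\mu$ rows of $\bar f$ and $g$. Where $g_I$ is invertible, put
$$
\tilde g=gg_I^{-1}=[\tilde g_1\ \cdots\ \tilde g_\mu],\qquad \tilde f=\bar f-\tilde g\bar f_I .
$$
The first $\mu$ rows of $[\tilde f\ \ \tilde g]$ are $[0\ \ I_\mu]$, and every trajectory satisfies
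$$
\dot x=\tilde f(x)+\sum_{j=1}^\mu\tilde g_j(x)\,\dot x_j.\tag{5}
$$
A superscript $z$ will denote the last $n-q$ components of a vector field.

**Assumption 2.** We have $q\ge\mu$, the matrix $g_I(x)$ is invertible for all $x$, and the field $\tilde g_\mu$ is complete. The matrix $A_0=\partial\tilde f^z/\partial z\,(0)$ is cyclic, that is, the rows $\ell,\ell A_0,\dots,\ell A_0^{n-q-1}$ are independent for some row $\ell$.

For a square plant, the invertibility condition means relative degree one, and $A_0$ is the matrix of the linearised zero dynamics. It is cyclic whenever its eigenvalues are distinct. No minimum-phase condition is needed.

**Theorem 3.** Let $\Sigma$ in $\mathcal G$ or $\mathcal C$ satisfy Assumptions 1 and 2, and let $q\le k<n$. The ASHC problem has a solution of order $k$ with $k$ states that is input-affine and has $\nu$ inputs. It also has one, not necessarily input-affine, with $\nu^*$ inputs. In both cases the $m$-relation holds on all of $\mathbb R^n$, and $\mathbf V$ and $W$ are as in Lemma 4.

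*Proof.* Consider first the class $\mathcal G$. Let $H=\{x_\mu=0\}$, and let $R(x)\in H$ be the point reached from $x$ by following $\tilde g_\mu$ for time $-x_\mu$. The map $R$ is smooth on $\mathbb R^n$, is the identity on $H$, and is constant along $\tilde g_\mu$.

For $1\le i\le c$, put $\ell_i=\ell A_0^{2i-2}$. For rows $\ell_{ij}$ to be chosen below, define
$$
\zeta_i=\Big(\ell_iz+\sum_{j=1}^{\mu-1}x_j\,\ell_{ij}z\Big)\circ R,\qquad
b_{i0}=L_{\tilde f}\zeta_i,\qquad b_{ij}=L_{\tilde g_j}\zeta_i\quad(1\le j<\mu).
$$
Since $L_{\tilde g_\mu}\zeta_i=0$, equation (5) gives
$$
\dot\zeta_i=b_{i0}+\sum_{j=1}^{\mu-1}b_{ij}\,\dot y_j.\tag{6}
$$

We check that these functions can be made independent at the origin. The fields $\tilde f,\tilde g_1,\dots,\tilde g_{\mu-1}$ are tangent to $H$. On the subspace $\{h=0\}\subseteq H$ we therefore have
$$
\zeta_i=\ell_iz,\qquad b_{i0}=\ell_i\tilde f^z(0,z),\qquad b_{ij}=\ell_i\tilde g_j^z(0,z)+\ell_{ij}z .
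$$
At the origin, the $z$-gradients of the $\zeta_i$ and the $b_{i0}$ are $\ell,\ell A_0,\dots,\ell A_0^{2c-1}$. These are independent because $2c\le n-q$. The $z$-gradients of the remaining $b_{ij}$ can be assigned freely through the $\ell_{ij}$. Since $c(\mu+1)\le n-q$, we can make all $c(\mu+1)$ gradients independent.

Add a vector $e(x)$ of $k-q-c(\mu+1)$ linear functions so that $m=(h,\zeta,b,e)$ has rank $k$ at the origin. Take the abstraction with state $(\psi,\zeta,b,e)$, output $\psi$, and dynamics
$$
\dot\psi=v^\psi,\qquad\dot b=v^b,\qquad\dot e=v^e,\qquad
\dot\zeta_i=b_{i0}+\sum_{j=1}^{\mu-1}b_{ij}v^\psi_j.\tag{7}
$$
It is input-affine and has $k-c=\nu$ inputs. By (6), relation (1) holds on $\mathbb R^n$ with $v^\circ=D(h,b,e)(x)\,f(x,u)$. Lemma 4 now applies, and its input shift preserves input-affinity.

For the class $\mathcal C$, take $\ell_{ij}=0$. Then $\zeta_i=\ell_iz$ and $b_{ij}\equiv0$ for $j\ge1$, so these states can be omitted. Each equation (6) uses two states, and the same proof works with $c=\lfloor(k-q)/2\rfloor$ and $k-q-2c$ additional linear functions.

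Finally, take $m=(x_1,\dots,x_k)$ and $v^\circ=(x_{k+1},\dots,x_n,u)$, and let $\phi^\circ$ consist of the first $k$ components of $f$. Lemma 4 gives a solution with $n-k+\mu$ inputs. The better of the two designs has $\nu^*$ inputs. ∎

Combining Theorems 1–3 answers Problem 1.

**Corollary 1.** Let $q\le k<n$, and consider smooth maps $m$.

(a) For a generic plant in $\mathcal G$, the least number of inputs of an input-affine abstraction that is $m$-related with order $k$ on some open set is $\lceil(\mu k+q)/(\mu+1)\rceil$.

(b) For a generic plant satisfying Assumptions 1 and 2, the least number of inputs of a solution of the ASHC problem of order $k$ is as follows.

| Class | Input-affine abstraction | Arbitrary abstraction |
|---|---|---|
| $\mathcal G$ | $\left\lceil\frac{\mu k+q}{\mu+1}\right\rceil$ | $\min\left\{\left\lceil\frac{\mu k+q}{\mu+1}\right\rceil,\ n-k+\mu\right\}$ |
| $\mathcal C$ | $\left\lceil\frac{k+\mu}{2}\right\rceil$ | $\min\left\{\left\lceil\frac{k+\mu}{2}\right\rceil,\ n-k+\mu\right\}$ |

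## VI. Illustrative Examples

### A. Almost Linear Plants

We first show that the hypotheses of Corollary 1(b) hold together. Let $\mathbf U$ be compact. Let $\dot x=Ax+Bu$ be controllable, with $A$ Hurwitz, and suppose it satisfies Assumption 2. Consider
$$
[\bar f(x)\ \ g(x)]=[Ax\ \ B]+\|x\|^2\exp(-\|x\|^2)\,Q(x),\tag{8}
$$
where $Q$ is a matrix of polynomials of degree at most the integer $r$ of Proposition 2.

If the coefficients of $Q$ are small, the perturbation is uniformly small in $C^1$. It also vanishes at the origin together with its first derivatives. Assumption 1 therefore holds with $u_s=u$ and with $M$ a Lyapunov matrix of $A$. The matrix $g_I$ remains invertible, the field $\tilde g_\mu$ is bounded and hence complete, and $A_0$ is unchanged. Thus Assumption 2 holds too.

At any fixed point $x\ne0$, the map $Q\mapsto j^r_x\Sigma$ is an affine bijection. Hence $P(j_x^r\Sigma)$ is a nonzero polynomial in the coefficients of $Q$. Since (8) is analytic, it is generic for almost every $Q$. The same argument applies in $\mathcal C$ when only the drift is perturbed.

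For $n=100$ and $\mu=q=1$, the resulting numbers of abstract inputs are as follows.

| Order $k$ | 10 | 50 | 99 |
|---|---|---|---|
| Sufficient for $Q=0$ (Proposition 1, Lemma 4) | 2 | 2 | 2 |
| Full row rank condition of [2] | 10 | 50 | 99 |
| Optimum for almost every small $Q$, input-affine | 6 | 26 | 50 |
| Optimum for almost every small $Q$, arbitrary | 6 | 26 | 2 |

Removing a single state from such a single-input plant already forces an input-affine abstraction to have 50 inputs.

### B. A Retained Equation of the Ćuk Converter

The converter in [2] shows what a retained equation can contribute. Its averaged model is
$$
\begin{aligned}
L_1\dot i_1&=E-R_ii_1-(1-u)v_2,& C_2\dot v_2&=(1-u)i_1+ui_3,\\
L_3\dot i_3&=-uv_2-v_4,& C_4\dot v_4&=i_3-G_Lv_4,
\end{aligned}
$$
with output $v_4$. The stored energy $\zeta=\frac12(L_1i_1^2+C_2v_2^2+L_3i_3^2+C_4v_4^2)$ is a first integral of the input field, like the functions $\zeta_i$ in Theorem 3. The map $m=(v_4,\zeta,i_1)$ relates the converter to the two-input abstraction
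$$
\dot\xi_1=w_1,\qquad\dot\xi_2=E\xi_3-R_i\xi_3^2-G_L\xi_1^2,\qquad\dot\xi_3=w_2,\qquad\psi=\xi_1 .
$$
For any inputs $w_1,w_2$, we have $\dot\xi_2\le E^2/(4R_i)-G_L\psi^2$. Every bounded abstract trajectory therefore has long-run root-mean-square output at most $E/(2\sqrt{R_iG_L})$. This is 126.9 V for the parameters of [2]. The abstraction inherits this physical limit from its one retained equation.

This example illustrates the mechanism only. The converter has relative degree two, and we do not apply Corollary 1 to it.

## VII. Conclusion

We have determined how far the full actuation used in [2] can be reduced for generic input-affine plants. An input-affine abstraction of order $k<n$ can dispense with $\lfloor(k-q)/(\mu+1)\rfloor$ inputs and no more (Theorems 1 and 2). Under Assumptions 1 and 2, this saving is compatible with a global $m$-relation and with bounded output discrepancy near an equilibrium (Theorem 3). The same assumptions give the exact optimum for non-affine abstractions, and for square plants with a constant input matrix (Corollary 1).

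The lower bound concerns exact relations with smooth $m$. It does not cover maps that are only once differentiable, which [2] allows, and it does not decide the optimum within special families such as bilinear systems. The size of the operating region $\mathbf V$ has not been estimated.
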